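# Beyond Singleton Deviations: Lower Bounds for Reaching the Core through Objections

Claude

*Autonomous unpublished manuscript*

## Abstract

Every approval-based multi-winner election has a core-stable committee. We ask how many objections it takes to reach one when each unstable proposal is answered by a single successful deviation, chosen adversarially. If all deviations are singletons, $k$ objections suffice for a committee of size $k$. We prove that, in general, every deterministic protocol that sees only the objections needs $2^{\Omega(k^{1/3})}$ of them, provided there are sufficiently many candidates. This holds with only $k$ voters. We also give an upper bound of $2^{O(k^2\log^2 k)}$, independent of the numbers of candidates and voters. The lower bound uses only deviations disjoint from the proposal, for which a randomized protocol needs $O(k^2\log k)$ objections in expectation. For the Droop core, with sufficiently many candidates and voters, $2^{\Omega(k)}$ objections are necessary even for randomized protocols that see all ballots on the candidates named so far. Our results also limit two rule-free approaches to core non-emptiness: deterministic construction of dual solutions, and branch-and-bound on a mixed-integer program.

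## 1 Introduction

In an approval-based multi-winner election, each voter marks the candidates she finds acceptable, and $k$ candidates are elected. *Core stability* (Aziz et al., 2017) asks that no coalition can spend its proportional share of the seats on a set of candidates that all of its members strictly prefer. Becker, Greger, and Peters (2026) recently proved that a core-stable committee always exists, and that one can be computed from the ballots in polynomial time.

The definition also suggests a procedure that needs no ballots. An organizer proposes a committee. If some coalition can do better, it objects by naming its alternative, and the organizer tries again. This is attractive when the candidates are too numerous to list, as with policy statements or model outputs. In that setting, we would like the number of rounds to be polynomial in $k$ alone.

For objections consisting of one candidate, this is easy: keep every candidate named so far. The objecting coalitions are then disjoint, so there are at most $k$ objections. Larger objections are harder to use. The organizer cannot keep all of them, and does not know which of their members matter to whom.

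**Example 1.** Let $k=3$, and suppose the first three rounds are as follows.

| Round | Proposal | Objection |
|---|---|---|
| 1 | $\{a_1,a_2,a_3\}$ | $\{b_1,b_2\}$ |
| 2 | $\{a_1,b_1,b_2\}$ | $\{c_1,c_2\}$ |
| 3 | $\{b_1,c_1,c_2\}$ | $\{d_1,d_2\}$ |

Consider three voters with approval sets $\{b_2,d_1\}$, $\{b_2,c_1,c_2\}$, and $\{c_1,d_1,d_2\}$. Each objection is strictly preferred by two of them, so all three are legitimate. In round 3, the organizer kept the member of the first objection that nobody wanted.

Our starting point is the rule-free approach of Berker et al. (2025). They express core non-emptiness as a mixed-integer linear program over vote distributions. By duality, non-emptiness means that every assignment of deviations to committees can be refuted by a distribution over committees. For singleton deviations, and for elections with $k+1$ candidates, they construct such a distribution deterministically, inspecting the deviations of at most $k+1$ committees. These constructions are objection protocols in all but name, and Berker et al. raise the question of extending them to larger deviations. We show that no deterministic extension inspects only polynomially many committees.

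### 1.1 Learning Stable Outcomes from Violations

Finding a solution when each attempt reveals one violated constraint is the trial-and-error model of Bei, Chen, and Zhang (2013). Emamjomeh-Zadeh, Gonczarowski, and Kempe (2020) study it for stable matchings.

The closest work is by Connor (2026), who introduces violation feedback for proportional committees, with violations witnessed by a single candidate. When only that candidate is revealed, he shows that adding it and deleting a random member incurs at most $k^2H_k$ rejections in expectation, where $H_k$ is the $k$th harmonic number. He also studies deterministic branching and the limits of following a single update path. Our upper bounds adapt his random deletion and branching to core deviations, the latter using the harmonic entropy of Becker et al. (2026).

Kraiczy and Elkind (2024) prove a superpolynomial lower bound for local search on Proportional Approval Voting (PAV). That result concerns one algorithm. Our lower bounds allow unlimited computation and memory, and a proposal may combine candidates from all earlier rounds.

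### 1.2 Our Contributions

In Section 3, we prove our main structural result. For large $k$, take any sequence of at most $2^{k^{1/3}/300}$ proposals, and answer each with a suitable number (about $2k/3$) of candidates never seen before. Then there is one profile with $k$ voters in which *all* of these objections succeed.

In Section 4, we derive lower bounds for deterministic protocols, including $k^{\Omega(1/\varepsilon)}$ objections when the quota is relaxed by a small fixed factor $1+\varepsilon$. We also derive lower bounds for the two methods of Berker et al. In Section 5, we use a different construction for the Droop quota, where neither randomization nor access to the ballots on named candidates avoids exponentially many objections. Section 6 gives the upper bounds.

| Protocol | Core | Droop core |
|---|---|---|
| Deterministic, sees only objections | between $2^{\Omega(k^{1/3})}$ and $2^{O(k^2\log^2k)}$ | at least $2^{\Omega(k)}$ |
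| Randomized, sees only objections, only disjoint deviations count | $O(k^2\log k)$ in expectation | at least $2^{\Omega(k)}$ |
| Sees all ballots on the candidates named so far | $O(k^2\log k)$ | at least $2^{\Omega(k)}$ |

*Table 1: Worst-case number of objections when the numbers of candidates and voters are unrestricted.*

We do not settle the case of randomized protocols for the ordinary core that see only objections, when those objections may overlap the proposal.

## 2 Preliminaries

Let $C$ be a set of $m$ candidates. Write $\mathcal M_k$ for its subsets of size $k$ (*committees*), and $\mathcal M_{\le k}$ for its non-empty subsets of size at most $k$ (*deviations*). A profile of approval sets induces a *vote distribution* $\mathbf x\in\Delta(2^C)$, and every rational distribution arises in this way. A vote $A$ *prefers* $T$ to $W$ if $|A\cap T|>|A\cap W|$. The *support* of $T$ against $W$ is
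$$s_{\mathbf x}(W,T)=\Pr_{A\sim\mathbf x}\big[\,|A\cap T|>|A\cap W|\,\big].$$

**Definition 1 (Core stability).** A deviation $T$ from a committee $W$ is *successful* if $s_{\mathbf x}(W,T)\ge |T|/k$, and *Droop-successful* if $s_{\mathbf x}(W,T)>|T|/(k+1)$. A committee is *(Droop) core-stable* if it has no (Droop-)successful deviation.

**Definition 2 (Objection protocol).** A protocol knows $C$ and $k$, but not the profile. In each round it proposes a committee. If the committee is core-stable, the protocol ends. Otherwise, an adversary returns a successful deviation, called an *objection*. The profile is fixed in advance, while the choice of objection may depend on the history.

We consider three variants.

- For the *Droop core*, "successful" is replaced by "Droop-successful".
- In the *disjoint* variant, only deviations disjoint from the proposal count.
- An *informed* protocol also sees every voter's ballot, restricted to the candidates that have appeared in a proposal or objection.

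Protocols are not informed unless we say so. We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the $\ell_1$ norm.

## 3 Making Many Deviations Succeed at Once

Call a sequence $(W_r,T_r)_{r\in[N]}$ of committees and deviations *fresh* if each $T_r$ is disjoint from $W_1,\dots,W_r$ and from $T_1,\dots,T_{r-1}$. Later committees may use the members of $T_r$ in any way. The sequence in Example 1 is fresh.

**Theorem 1.** *Let $0<\varepsilon\le 1/3000$, $k\ge\varepsilon^{-3}$, and $t=\lfloor\frac23(1-3\varepsilon)k\rfloor$. Let $(W_r,T_r)_{r\in[N]}$ be a fresh sequence with $|T_r|=t$ for all $r$ and*
$$N\le(\varepsilon^3k)^{1/(200\varepsilon)}.$$
*Then there is a profile with $k$ voters in which every $T_r$ has support at least $(1+\varepsilon)t/k$ against $W_r$.*

We first describe the idea. By duality, it is enough to find, for any weighting of the rounds, one vote that supports nearly two thirds of the objections. We build three votes, two of which try to support each objection. A vote supports $T_r$ by approving one more candidate there than in $W_r$. These approvals make later objections harder to support, because later committees reuse them.

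We therefore work backwards to measure the future burden of each approval, and in each round we excuse the vote whose burden is largest. If the burdens are unequal, this sheds more than a third of their total. If they are equal, they must come from several later rounds, since each round burdens only two votes. In a short sequence, such branching cannot go on for long. The next inequality handles both cases together.

For $U\in\mathbb R^3_{\ge0}$, let $\sigma(U)$ be the sum of its two smallest coordinates. This function is non-decreasing in each coordinate.

**Lemma 1.** *Let $0<\theta\le1/30$. If each of $w_1,\dots,w_J\in\mathbb R^3_{\ge0}$ has a zero coordinate, then*
$$\sigma\Big(\sum_j w_j\Big)^{1-\theta}\le\frac23\,e^{-\theta/5}\sum_j\|w_j\|^{1-\theta}.$$

*Proof.* Let $U=\sum_jw_j$. The claim is trivial if $U=0$, so by homogeneity assume $\|U\|=\sum_j\|w_j\|=1$. Then $\sigma(U)=1-\max_iU_i\le2/3$.

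Suppose some $\|w_j\|\ge0.7$. That vector has a coordinate of at least $0.35$, so $\sigma(U)\le0.65$. Since $\theta\le1/30$,
$$\sigma(U)^{1-\theta}\le0.65\,e^{0.44\theta}\le\tfrac23e^{-\theta/5}.$$
This suffices, because $\sum_j\|w_j\|^{1-\theta}\ge1$.

Otherwise, the numbers $\|w_j\|$ are majorized by $(0.7,0.3,0,\dots)$. Concavity of $z^{1-\theta}$, followed by the weighted AM–GM inequality, gives
$$\sum_j\|w_j\|^{1-\theta}\ge0.7^{1-\theta}+0.3^{1-\theta}\ge\big(0.7^{0.7}\,0.3^{0.3}\big)^{-\theta}\ge e^{0.61\theta}.$$
The claim follows from $\sigma(U)^{1-\theta}\le(2/3)^{1-\theta}\le\frac23e^{0.41\theta}$. ∎

**Lemma 2.** *Under the assumptions of Theorem 1, for every $\mathbf q\in\Delta([N])$ there is a vote $A$ with*
$$\Pr_{r\sim\mathbf q}\big[A\text{ prefers }T_r\text{ to }W_r\big]\ge\frac23-\frac\varepsilon6.$$

*Proof.* Set $\theta=100\varepsilon\le1/30$ and $b=\lfloor\varepsilon k\rfloor\ge\varepsilon k/2$.

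**Step 1: assigning burdens.** For $r=N,N-1,\dots,1$, we define a vector $w_r\in\mathbb R^3_{\ge0}$. For $c\in T_r$, let
$$U(c)=\sum_{s:\,c\in W_s}w_s.$$
By freshness, this sum involves only indices $s>r$.

For $i\in[3]$, let $B_{r,i}\subseteq T_r$ consist of $b$ candidates with the smallest values of $U_i(c)$. Let $\lambda_{r,i}$ be the largest value of $U_i$ on $B_{r,i}$. Choose $i_r\in\arg\max_i\lambda_{r,i}$, and set
$$w_{r,i}=\begin{cases}0&\text{if }i=i_r,\\ q_r+\lambda_{r,i}&\text{otherwise.}\end{cases}$$
Write $M_r=\sum_{i\ne i_r}\lambda_{r,i}=\sigma(\lambda_r)$. Then $\|w_r\|=2q_r+M_r$.

**Step 2: bounding the total burden.** At least $t-3b$ candidates $c\in T_r$ lie outside $B_{r,1}\cup B_{r,2}\cup B_{r,3}$. Each of them has $U(c)\ge\lambda_r$ coordinatewise, and so $\sigma(U(c))\ge M_r$.

Apply Lemma 1 to each such candidate and sum over all rounds. The sets $T_r$ are disjoint and $|W_s|=k$, so each $w_s$ is counted at most $k$ times. With $S=\sum_rM_r^{1-\theta}$, we obtain
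$$(t-3b)\,S\le\frac{2k}3e^{-20\varepsilon}\sum_s(2q_s+M_s)^{1-\theta}\le\frac{2k}3e^{-20\varepsilon}\big(2N^\theta+S\big).$$
The second inequality uses subadditivity of $z^{1-\theta}$ and $\sum_sq_s^{1-\theta}\le N^\theta$.

Since $\varepsilon k\ge3$, we have $t-3b\ge\frac{2k}3(1-8\varepsilon)\ge\frac{2k}3e^{-10\varepsilon}$. Hence $(e^{10\varepsilon}-1)S\le2N^\theta$, and so $S\le20N^\theta/\theta$. For $\theta\le1/30$, we have $(20/\theta)^{\theta/(1-\theta)}\le600^{1/29}<5/4$. Therefore
$$\sum_rM_r\le S^{1/(1-\theta)}\le\frac{25}{\theta}N^{2\theta}=\frac{N^{200\varepsilon}}{4\varepsilon}\le\frac{\varepsilon^2k}4.\tag{1}$$

**Step 3: constructing three votes.** For each $i\in[3]$, start with $A_i=\emptyset$ and process the rounds $r=1,\dots,N$. Let $u_{r,i}=|A_i\cap W_r|$. If $i\ne i_r$ and $u_{r,i}<b$, add any $u_{r,i}+1$ members of $B_{r,i}$ to $A_i$. Otherwise add nothing.

By freshness, additions in round $r$ or later do not change $|A_i\cap W_r|$. Thus the final vote $A_i$ prefers $T_r$ to $W_r$ whenever $i\ne i_r$ and $u_{r,i}<b$.

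Double counting gives
$$\sum_{r:\,i_r\ne i}(q_r+\lambda_{r,i})\,u_{r,i}=\sum_rw_{r,i}\,|A_i\cap W_r|=\sum_{c\in A_i}U_i(c)\le\sum_{r:\,i_r\ne i}(u_{r,i}+1)\,\lambda_{r,i}.$$
Cancel the terms $\lambda_{r,i}u_{r,i}$, sum over $i$, and use (1) to get
$$\sum_r\sum_{i\ne i_r}q_ru_{r,i}\le\sum_rM_r\le\frac{\varepsilon^2k}4.$$
Give each pair $(r,i)$ with $i\ne i_r$ the weight $q_r$. These pairs have total weight $2$, and those with $u_{r,i}\ge b$ have total weight at most $\varepsilon^2k/(4b)\le\varepsilon/2$. So one of the three votes prefers $T_r$ with probability at least $(2-\varepsilon/2)/3$. ∎

*Proof of Theorem 1.* By Lemma 2 and the minimax theorem, there is $\mathbf x\in\Delta(2^C)$ with $s_{\mathbf x}(W_r,T_r)\ge\frac23-\frac\varepsilon6$ for all $r$. This is the duality step of Berker et al. (2025), restricted to the given pairs.

Sample $k$ votes independently from $\mathbf x$. By Hoeffding's inequality, the probability that some support falls by more than $\varepsilon/2$ is at most $Ne^{-\varepsilon^2k/2}$. This is less than $1$, since $\ln N\le\varepsilon^2k/200$. So for some sample, every support is at least
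$$\tfrac23(1-\varepsilon)\ge\tfrac23(1+\varepsilon)(1-3\varepsilon)\ge(1+\varepsilon)\,t/k.\qquad∎$$

From now on, let $N_k=\lfloor2^{k^{1/3}/300}\rfloor$. Taking $\varepsilon=(2/k)^{1/3}$ shows that, for sufficiently large $k$, Theorem 1 applies to sequences of length at most $N_k$.

## 4 From Fresh Sequences to Lower Bounds

**Objection protocols.** A deterministic protocol reveals all of its future choices once we fix the objections, so we can select the profile afterwards.

**Theorem 2.** *Consider any deterministic objection protocol.*

1. *For sufficiently large $k$ and any $m>k$, it receives at least $\min\{\lfloor m/(2k)\rfloor,N_k\}$ objections in the worst case.*
2. *Let $0<\varepsilon\le1/3000$, $k\ge\varepsilon^{-3}$, $N=\lfloor(\varepsilon^3k)^{1/(200\varepsilon)}\rfloor$, and $m\ge2kN$. It receives at least $N$ objections in the worst case, even if each objection $T$ must have support at least $(1+\varepsilon)|T|/k$.*

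*Both statements hold with $k$ voters, and also in the disjoint variant.*

*Proof.* Simulate the protocol for the stated number of rounds, answering each proposal with $t$ candidates that have not yet appeared. A round names at most $2k$ candidates, so there are enough. Every prefix of the resulting sequence is fresh, so Theorem 1 gives a profile in which all of its answers are legitimate. In particular, the simulation is well defined. On the profile for the full sequence, the protocol reproduces the simulated run. ∎

Thus, for $m\le2kN_k$, a deterministic protocol can be kept running until a constant fraction of all candidates has been named.

**Dual solutions.** Berker et al. (2025) show that, for given $m$ and $k$, the core is always non-empty if and only if every function $D:\mathcal M_k\to\mathcal M_{\le k}$ admits $\mathbf q\in\Delta(\mathcal M_k)$ with
$$\Pr_{W\sim\mathbf q}\big[|A\cap D(W)|>|A\cap W|\big]<\frac{\mathbb E_{W\sim\mathbf q}|D(W)|}{k}\quad\text{for all }A\subseteq C.\tag{2}$$
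By the theorem of Becker et al. (2026), such a $\mathbf q$ always exists. However, it cannot be constructed as in the singleton case.

**Corollary 1.** *Let $k$ be sufficiently large and $m\ge2kN_k$. Suppose a deterministic procedure, given oracle access to any $D$, outputs a $\mathbf q$ satisfying (2) that is supported on committees it has queried. Then it makes more than $N_k$ queries for some $D$.*

*Proof.* Answer each new query with $t$ fresh candidates. If the procedure stops within $N_k$ queries, Theorem 1 gives an $\mathbf x$ under which all the answers are successful. Averaging (2) over $A\sim\mathbf x$ gives a contradiction. ∎

**The mixed-integer program.** The program of Berker et al. maximizes $\mu$ over $\mathbf x\in\Delta(2^C)$ and binary variables $\mathbf y[W,T]$, subject to
$$\sum_T\mathbf y[W,T]\ge1,\qquad\mu\le s_{\mathbf x}(W,T)-\frac{|T|}k+3\big(1-\mathbf y[W,T]\big)$$
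for all $W\in\mathcal M_k$ and $T\in\mathcal M_{\le k}$. Its value is negative exactly when the core is always non-empty.

A *branch-and-bound proof* is a binary tree in which each internal node branches on an unfixed variable $\mathbf y[W,T]$, and the linear relaxation at each leaf is infeasible or has negative value. We do not allow cutting planes or symmetry reductions.

**Corollary 2.** *For sufficiently large $k$ and $8k\le m\le8kN_k$, every branch-and-bound proof has at least $(3m/(4k))^{m/64}$ leaves.*

At the top of this range, the bound is doubly exponential in $k^{1/3}$. The proof is in Appendix A.

## 5 Lower Bounds at the Droop Quota

The quotas $1/k$ and $1/(k+1)$ differ by $1/(k(k+1))$, the margin that appears in the experiments of Berker et al. We now show that removing this margin makes the problem exponentially hard even for much stronger protocols.

**Theorem 3.** *There is a constant $c>0$ such that, for every sufficiently large $k$, there is an $m$ with the following property. For every randomized, informed protocol for the Droop core with $m$ candidates, there are a profile and an adversary for which it receives at least $2^{ck}$ objections with probability at least $0.99$. This also holds in the disjoint variant.*

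Here the profile must be fixed before the protocol's coins are tossed. We therefore prepare an objection to every possible proposal, arranged in generations. The numbers of candidates and voters will be very large.

Each new candidate is approved with the same conditional probability $\rho$, whatever the voter's approvals in earlier generations. A voter with utility $u$ can then be given $u+1$ approvals in a block of size $t$ with probability $\rho t/(u+1)$. For binomial utility, this gives almost exactly the Droop quota, because
$$\mathbb E\left[\frac1{1+\mathrm{Bin}(k,\rho)}\right]=\frac{1-(1-\rho)^{k+1}}{(k+1)\rho}.\tag{3}$$
We show that no committee does noticeably better than a binomial one. An exponentially small increase of $\rho$ in each generation then suffices.

In this section, set $t=\lfloor k/100\rfloor$ and $K=\lceil t/100\rceil$. For $0<\rho\le1/500$ and an integer $h\in[K,t]$, a *$(\rho,h)$-random subset* of a block of $t$ candidates is a uniformly random $h$-subset with probability $\rho t/h$, and is empty otherwise. This is well defined since $\rho t/h\le1/5$. Each candidate is included with probability $\rho$.

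**Lemma 3.** *Fix $s$ candidates in a block, where $1\le s\le t$. Let $Z$ count those that lie in a $(\rho,h)$-random subset, and let $Y\sim\mathrm{Bin}(s,\rho)$. For every convex $G:[0,\infty)\to[0,1]$,*
$$\mathbb E\,G(Z)\ge\mathbb E\,G(Y)-e^{-\Omega(k)},$$
*where the error bound is uniform in $s$, $h$, $\rho$, and $G$.*

The proof is in Appendix B.

**Lemma 4.** *For sufficiently large $k$, there are an integer $L=2^{\Omega(k)}$, finite sets $\emptyset=C_0\subset C_1\subset\dots\subset C_L$, and a rational vote distribution on $C_L$ with the following property. For every $j\in[L]$ and every $X\subseteq C_{j-1}$ with $|X|\le k$, there is a set $T_{j,X}\subseteq C_j\setminus C_{j-1}$ of size $t$ that more than a $t/(k+1)$ fraction of the voters prefer to $X$.*

*Proof.* We choose $L$ at the end. Let $\rho_j=(1+j/L)/1000$ for $0\le j\le L$, and let
$$h(u)=\min\{t,\max\{u+1,K\}\}.$$
Obtain $C_j$ from $C_{j-1}$ by adding a new block $T_{j,X}$ of $t$ candidates for each $X\subseteq C_{j-1}$ with $|X|\le k$.

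Draw a vote $A$ one generation at a time. Given $A\cap C_{j-1}$, let $A\cap T_{j,X}$ be a $(\rho_j,h(|A\cap X|))$-random subset, independently for all $X$. All probabilities are rational. Writing $u=|A\cap X|$, we have
$$\Pr[A\text{ prefers }T_{j,X}\text{ to }X]=\rho_jt\;\mathbb E\left[\frac{\mathbf 1[u<t]}{h(u)}\right].\tag{4}$$

**Step 1: a convex lower bound.** For $z\ge1$, define
$$g(z)=\max\Big\{0,\ \max_{2K\le y\le t/2}\Big(\frac2y-\frac z{y^2}\Big)\Big\}.$$
The inner functions are tangents to $1/z$. So $g$ is convex and non-increasing, and $g(z)\le1/z$, with equality on $[2K,t/2]$. Moreover, $g\le1/K$, and $g(z)=0$ for $z\ge t$. Hence $g(u+1)\le\mathbf 1[u<t]/h(u)$.

**Step 2: comparison with a binomial.** The set $X$ meets at most $k$ blocks. List them in order of generation, and write $u=Z_1+\dots+Z_p$, where $Z_\ell$ counts the approved members of $X$ in the $\ell$th block. Conditional on all earlier generations and on $Z_1,\dots,Z_{\ell-1}$, the variable $Z_\ell$ is distributed as in Lemma 3. Only its parameter $h$ depends on the conditioning.

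Replace $Z_p,Z_{p-1},\dots,Z_1$, in this order, by the corresponding binomial variables, drawn independently of everything else. When replacing $Z_\ell$, condition as above and also on the binomials already inserted. Then Lemma 3 applies to a translate of $g$. The $p$ replacements together cost an error of at most $ke^{-\Omega(k)}$.

The result is a sum of at most $k$ independent Bernoulli variables, each with parameter at most $\rho_{j-1}$. Since $g$ is non-increasing,
$$\mathbb E\,g(1+u)\ge\mathbb E\,g\big(1+\mathrm{Bin}(k,\rho_{j-1})\big)-e^{-\Omega(k)}.$$

**Step 3: choosing $L$.** The last binomial has mean between $k/1000$ and $k/500$, whereas $2K=k/5000+O(1)$ and $t/2=k/200+O(1)$. By Hoeffding's inequality, replacing $g(z)$ by $1/z$ on the right changes the expectation by at most $e^{-\Omega(k)}$. Together with (3), this gives
$$\mathbb E\,g(1+u)\ge\frac{1-\eta}{(k+1)\rho_{j-1}},\qquad\eta=e^{-c'k},$$
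for an absolute constant $c'>0$ and all sufficiently large $k$. Neither depends on $j$, $X$, or $L$.

Set $L=\lfloor1/(4\eta)\rfloor$. Then $\rho_j/\rho_{j-1}\ge1+1/(2L)\ge1+2\eta$. So the probability in (4) is at least
$$(1+2\eta)(1-\eta)\frac t{k+1}>\frac t{k+1}.\qquad∎$$

*Proof of Theorem 3.* Take the election from Lemma 4 and add dummy candidates, approved by nobody, until $m=2kL+100kL|C_L|$. Label the candidates by a uniformly random permutation.

Say that the protocol *guesses* if it proposes a member of $C_L$ that has not appeared in an earlier objection. Suppose it has not guessed in rounds $1,\dots,j$, where $j\le L$, and let $W$ be its proposal in round $j$. Inductively, $X=W\cap C_L$ is contained in $C_{j-1}$. The adversary returns $T_{j,X}$, which is disjoint from $W$ and Droop-successful. After a guess, the adversary behaves in any legitimate way.

Before the first guess, the unnamed members of $C_L$ are uniformly placed among the labels not yet seen, conditional on the protocol's view. This remains true for informed protocols, since the ballots on named candidates do not depend on those placements. So the probability of a guess in the first $L$ rounds is at most $kL|C_L|/(m-2kL)=0.01$. By averaging, the same bound holds for some fixed labeling. ∎

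## 6 Upper Bounds Using Local Search

**Disjoint deviations.** Theorem 2 does not extend to randomized protocols in the disjoint variant. This follows from Connor's (2026) random deletion argument, itself based on the PAV swap argument of Aziz et al. (2017).

**Proposition 1.** *In the disjoint variant for the ordinary core, some randomized protocol receives at most $k(k+1)H_k$ objections in expectation.*

*Proof.* Given an objection $T$ to $W$, add a uniformly random $c\in T$, then delete a uniformly random member of $W\cup\{c\}$. Consider the potential $\mathbb E_{A\sim\mathbf x}H_{|A\cap W|}\in[0,H_k]$. The addition raises it in expectation by
$$\frac1{|T|}\,\mathbb E_{A\sim\mathbf x}\left[\frac{|A\cap T|}{|A\cap W|+1}\right]\ge\frac{s_{\mathbf x}(W,T)}{|T|}\ge\frac1k.$$
The deletion costs each voter at most $1/(k+1)$ in expectation. So each objection yields an expected gain of at least $1/(k(k+1))$. Summing over the first $R$ rounds and letting $R\to\infty$ proves the claim. ∎

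**Arbitrary deviations.** We now use the harmonic entropy of Becker et al. (2026). For a probability vector $z$, let
$$f_\ell(z)=\max_{J\ne\emptyset}\frac{\sum_{j\in J}z_j}{|J|+\ell},\qquad F(z)=\sum_{\ell\ge0}\Big(\frac1{\ell+1}-f_\ell(z)\Big).$$
The function $F$ is concave and ignores zero coordinates. It lies in $[0,H_k]$ on vectors with at most $k+1$ coordinates.

Fix a profile with $n$ voters and a cap $\kappa>0$. In a *payment system* for a set $W$, each voter $i$ splits one unit into a reserve $r_i$ and payments $p_{ic}$ for $c\in A_i\cap W$. No candidate may receive more than $\kappa$ in total. Let $\mathcal E(W)$ be the maximum of $\sum_iF(r_i,p_i)$ over payment systems.

**Lemma 5** (Becker et al., 2026; see also Skowron, 2026, Lemmas 1, 2, and 4).

1. *Truncating every coordinate of $z$ at $f_1(z)$ and appending a coordinate $f_1(z)$ gives a probability vector of entropy $F(z)+\max_jz_j$.*
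2. *Some payment system attaining $\mathcal E(W)$ has $p_{ic}\le r_i$ for all $i$ and $c$.*
3. *If $\kappa|W|>n$, then $\mathcal E(W)-\mathcal E(W\setminus\{d\})<\kappa$ for some $d\in W$.*

**Proposition 2.** *For the ordinary core and any numbers of candidates and voters, some deterministic protocol receives at most $2^{O(k^2\log^2k)}$ objections. Some deterministic informed protocol receives at most $k(k+2)H_k$.*

*Proof.* Set $\kappa=\frac nk\cdot\frac{k+1}{k+2}$, so that $\frac n{k+1}<\kappa<\frac nk$. Let $T$ be a successful deviation from $W$, and take payments as in part 2 of Lemma 5.

Every supporter $i$ of $T$ has $|A_i\cap(T\setminus W)|\ge|A_i\cap(W\setminus T)|+1$, and hence
$$\sum_{c\in A_i\cap T\cap W}p_{ic}+r_i\,|A_i\cap(T\setminus W)|\ge1.$$
Let $R_c=\sum_{i:\,c\in A_i}r_i$. Summing over the supporters gives $\kappa|T\cap W|+\sum_{c\in T\setminus W}R_c\ge n|T|/k$. So some $c\in T\setminus W$ has $R_c\ge n/k$.

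Apply part 1 to every voter who approves $c$, using the appended coordinate as her payment to $c$. The total entropy rises by $R_c$, and no old payment increases. Each original vector $z$ has at most $k+1$ coordinates, so $f_1(z)\le\frac{k+1}{k+2}\max_jz_j$. Thus $c$ receives at most $\frac{k+1}{k+2}R_c$.

Mix the new payments with the old ones, giving the new ones weight $n/(kR_c)\le1$. The mixture respects the cap, so concavity gives $\mathcal E(W\cup\{c\})\ge\mathcal E(W)+n/k$. By part 3, some deletion then loses less than $\kappa$. Hence some swap of $c\in T\setminus W$ for $d\in W$ raises $\mathcal E$ by more than $n/(k(k+2))$.

Since $0\le\mathcal E\le nH_k$ on committees, any sequence of such swaps has length at most $k(k+2)H_k$. An informed protocol can compute the required swap. A protocol that sees only objections tries all of the at most $k^2$ swaps after each objection, in breadth-first order. It reaches a core-stable committee by depth $k(k+2)H_k$. ∎

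## 7 Conclusion & Future Directions

With an unrestricted number of candidates, the deterministic complexity of reaching the core from objections alone is $2^{k^{\Theta(1)}}$. For disjoint deviations, a bound polynomial in $k$ is available with both randomization and the margin between the two quotas, and it fails if either is removed. In particular, the short deterministic dual constructions for singleton deviations have no general counterpart.

The main remaining question is whether a randomized protocol can reach the ordinary core with $\mathrm{poly}(k)$ arbitrary objections. The gap between the exponents $k^{1/3}$ and $k^2\log^2k$ is also open. Finally, Corollary 1 bounds the work needed to find a dual solution. It does not bound the smallest support of such a solution when the entire deviation function is known.

## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.
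- P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912, 2026.
- X. Bei, N. Chen, and S. Zhang. On the complexity of trial and error. *STOC*, 2013.
- R. E. Berker, E. Tewolde, V. Conitzer, M. Guo, M. Heule, and L. Xia. On the edge of core (non-)emptiness: An automated reasoning approach to approval-based multi-winner voting. arXiv:2512.16895, 2025.
- O. Beyersdorff, N. Galesi, and M. Lauria. A lower bound for the pigeonhole principle in tree-like resolution by asymmetric Prover–Delayer games. *Information Processing Letters*, 2010.
- F. Connor. Learning proportional committees from violation feedback. arXiv:2608.30111, 2026.
- E. Emamjomeh-Zadeh, Y. A. Gonczarowski, and D. Kempe. The complexity of interactively learning a stable matching by trial and error. *EC*, 2020.
- S. Karlin and A. Novikoff. Generalized convex inequalities. *Pacific Journal of Mathematics*, 1963.
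- S. Kraiczy and E. Elkind. A lower bound for local search proportional approval voting. *ESA*, 2024.
- P. Skowron. Core up-to-one for participatory budgeting with additive utilities. arXiv:2609.15928, 2026.

## A On Section 4

### A.1 Proof of Corollary 2

We follow a random path through the tree, as in the asymmetric Prover–Delayer games of Beyersdorff, Galesi, and Lauria (2010).

Let $t$ be as in Theorem 1 with $\varepsilon=(2/k)^{1/3}$, so that $k/2\le t\le2k/3$. Set $N=\lfloor m/(8k)\rfloor$, so that $m/(16k)\le N\le N_k$. Let
$$Q=\binom{\lceil m/2\rceil}{t}\ge\Big(\frac{3m}{4k}\Big)^{k/2},\qquad p=Q^{-1/2}.$$
At a node, call $T$ *available for $W$* if $|T|=t$ and $T$ is disjoint from $W$ and from both sets of every pair already fixed to $1$. When the tree branches on $\mathbf y[W,T]$ with $T$ available for $W$, take the $1$-branch with probability $p$. In all other cases, take the $0$-branch. The pairs fixed to $1$ along the path form a fresh sequence.

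We claim that each leaf is reached with probability at most $p^N$. This is clear if at least $N$ variables are fixed to $1$, so consider a reachable leaf with fewer.

Suppose first that every committee has either a variable fixed to $1$ or two unfixed variables. Theorem 1 gives an $\mathbf x$ under which all pairs fixed to $1$ are successful. For each committee without such a pair, set two of its unfixed variables to $1/2$. Set all other unfixed variables to $0$. With $\mu=0$, this is feasible for the relaxation, contradicting the definition of a leaf.

So some committee $W$ has all but at most one of its variables fixed to $0$. Together, $W$ and the pairs fixed to $1$ contain at most $2kN+k\le m/2$ candidates. Hence at least $Q$ deviations are available for $W$ at the leaf, and they were available throughout the path. The leaf therefore has probability at most
$$(1-p)^{Q-1}\le e^{-\sqrt Q/2}\le Q^{-N/2}=p^N.$$
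Here we used $Q^{1/4}\ge N$ and $Q^{1/4}\ge\ln Q$, which hold for large $k$.

The tree thus has at least $Q^{N/2}\ge(3m/(4k))^{m/64}$ leaves. ∎

## B On Section 5

### B.1 Proof of Lemma 3

We use a version of the crossing argument of Karlin and Novikoff (1963), with an error term for the upper tail. Both $Z$ and $Y$ have mean $\rho s$.

Let $a_0=\lfloor t/200\rfloor$ and $a_1=\min\{s,a_0\}$, where $k$ is large enough that $a_0\ge1$. Write $(v)_a=v(v-1)\cdots(v-a+1)$. For $1\le a\le s$,
$$R(a):=\frac{\Pr[Z=a]}{\Pr[Y=a]}=\frac{\rho t}h\cdot\frac{(h)_a\,(t-h)_{s-a}}{(t)_s\,\rho^a(1-\rho)^{s-a}}.$$
If $a<a_1$ and $R(a)>0$, then
$$\frac{R(a+1)}{R(a)}=\frac{h-a}{t-h-s+a+1}\cdot\frac{1-\rho}\rho\ge\frac{t/200}{t}\cdot499>1.$$
So $R$ is non-decreasing on $\{1,\dots,a_1\}$. Let $a^*$ be the first point of this set with $R(a^*)\ge1$, or $a_1$ if there is none. Then
$$\Pr[Z=a]\le\Pr[Y=a]\ \text{ for }1\le a<a^*,\qquad\Pr[Z=a]\ge\Pr[Y=a]\ \text{ for }a^*<a\le a_0.$$
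For $a>s$, both probabilities are zero.

Let $\Lambda$ be the affine function that agrees with $G$ at $0$ and at $a^*$. Its slope lies in $[-1,1]$. By convexity, $G-\Lambda\le0$ on $[0,a^*]$, and $0\le G-\Lambda\le t+1$ on $[a^*,t]$. Since $Z$ and $Y$ have the same mean,
$$\mathbb E\,G(Z)-\mathbb E\,G(Y)=\sum_{a=0}^t\big(G(a)-\Lambda(a)\big)\big(\Pr[Z=a]-\Pr[Y=a]\big).$$
Every term with $a\le a_0$ is non-negative. The remaining terms sum to at least $-(t+1)\Pr[Y>t/200]$. Finally, $Y$ is stochastically dominated by $\mathrm{Bin}(t,1/500)$, so Hoeffding's inequality gives $(t+1)\Pr[Y>t/200]\le e^{-\Omega(k)}$. ∎
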